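# A square root law for echo state networks with Gaussian weights and binary input

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jaeger suggested that any task solved by a large echo state network can also be solved by a recurrent network with about the square root of its number of units. We prove this, up to a factor $N^\varepsilon$, for tanh reservoirs with independent Gaussian weights and biases, fixed gain below one and no output feedback, driven by i.i.d. uniform $\pm1$ input on a fixed number of channels. For every task chosen before the reservoir is drawn, some network with $N^{1/2+\varepsilon}$ units matches, with high probability and up to a factor $1+o(1)$, the mean square error of the best linear readout of $N$ reservoir units. The readout weights are unrestricted. The exponent $1/2$ cannot be lowered for networks with weights of size $\exp(N^{o(1)})$.

**key words:** recurrent neural networks, echo state networks, network compression

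## 1 Introduction

An echo state network (ESN) keeps a random reservoir of $N$ units fixed and fits $N$ output weights. A fully trainable recurrent network with $\sqrt N$ units has about as many adjustable parameters. In the report that introduced ESNs, Jaeger [10, Section 7] considered it likely that the small network can solve *any* task that the large one solves. His example sizes were 400 and 20.

Counting parameters does not decide this. The large network holds $N$ state variables and evaluates $N$ nonlinearities per step. Its readout can also use very large weights to amplify faint differences between units. One therefore has to find out what a finite reservoir can compute when nothing restricts the readout.

This article does so for the dense Gaussian reservoir with fixed scaling parameters, gain below one and no output feedback, under binary white noise input. In this setting the suggestion is correct up to a factor $N^\varepsilon$.

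Section 2 fixes the model and states the two theorems.

Section 3 describes the functions that a reservoir of $N$ units can reach.

Section 4 builds the small network.

Section 5 shows that the exponent is optimal for networks with weights of size $\exp(N^{o(1)})$.

Section 6 compares the results with earlier work and lists open questions. The propositions are proved in the appendices.

## 2 Reservoirs, tasks, and the square root law

We consider networks with $K$ input channels, one output, and activation $\phi=\tanh$:
$$x(t+1)=\phi\big(W^{\rm in}u(t+1)+Wx(t)+b\big),\qquad y(t)=w\cdot x(t).\tag{1}$$
Inputs are *letters* from $G=\{-1,1\}^K$. This is a group under componentwise multiplication, with unit $\mathbf 1$. A *history* is a sequence $u=(u_1,u_2,\dots)$ of letters, the most recent one first. Its letters are independent and uniform. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(G^{\mathbb N})$, and $|\cdot|$ for the Euclidean norm.

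**Definition 1** *Fix $K\ge1$, $0<g<1$, $\sigma>0$ and $\beta>0$. The* Gaussian reservoir *of size $N$ has independent centred Gaussian parameters $W_{ij}$, $W^{\rm in}_{ik}$, $b_i$ with variances $g^2/N$, $\sigma^2/K$, $\beta^2$. We write $x(u)$ for the state that it reaches from zero by reading $u_T,\dots,u_1$, where $T=\lceil(\log N)^2\rceil$.*

For large $N$ the spectral radius of $W$ is close to $g$, so this is the usual operating range. The $T$ steps are the discarded initial transient. All other networks below are run in the same way.

**Definition 2** *A* task *is a function $f\in L^2(G^{\mathbb N})$ with $\|f\|=1$. The error of the reservoir on it is the random variable*
$$\operatorname{err}_N(f)=\min_{w\in\mathbb R^N}\|f-w\cdot x\|.$$

Constants $c,C>0$ may change from line to line. They may depend on $K,g,\sigma,\beta$ and on small parameters such as $\varepsilon$, but not on $N$ or the task.

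**Theorem 1** *For every $\varepsilon>0$ there are $c,C>0$ such that the following holds for all large $N$. For every task $f$ there is a network (1) with at most $N^{1/2+\varepsilon}$ units, with echo states, and with weights bounded by $N^C$, whose output $y$ satisfies*
$$\|f-y\|\le(1+N^{-c})\operatorname{err}_N(f)$$
*with probability at least $1-N^{-c}$ over the Gaussian reservoir. This network does not depend on the draw of the reservoir.*

There is no additive error, so the comparison also covers tasks that the ESN solves very precisely. The small network reads one letter per step and answers without delay.

**Theorem 2** *For every $0<\varepsilon\le1/4$ there is $c>0$ such that for all large $N$ some task $f$ has both of the following properties.*

1. $\mathbb E\operatorname{err}_N(f)^2\le N^{-c}$.
2. *Every network (1) with at most $N^{1/2-\varepsilon}$ units and weights bounded by $\exp(N^{\varepsilon/2})$ has $\|f-y\|\ge1/2$.*

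## 3 What a reservoir of $N$ units can compute

An *index* is a finite set $S\subset\mathbb N\times\{1,\dots,K\}$. Its *depth* is the largest time occurring in it. The Walsh function $\chi_S(u)$ is the product of the input bits listed in $S$. These functions form an orthonormal basis, and $\hat f(S)=\langle f,\chi_S\rangle$. We write $S+S'$ for the symmetric difference, so that $\chi_S\chi_{S'}=\chi_{S+S'}$. For a set $A$ of indices, $A+A=\{S+S':S,S'\in A\}$.

### 3.1 The basic idea, with a toy example

Let $K=1$, and consider all functions of the last $\log_2N$ inputs. They form a space of dimension $N$. Each Walsh function in it is the product of one from the recent half of the window and one from the older half. Thus every function in the space is a quadratic form in $2\sqrt N$ signals, and hence a signed sum of $2\sqrt N$ squares. Three tanh units approximate a square as closely as desired.

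A reservoir can look much further back than $\log_2N$ steps, and the Walsh functions that it favours do not fill a window. We show that the $N$ most favoured ones nevertheless lie in a set $A+A$ with $|A|\le N^{1/2+o(1)}$.

The harder part is to rule out everything else. Each unit contains faint traces of the other Walsh functions, and a large readout might isolate one of them. We show that large weights always create an error of their own, which exceeds what they gain.

### 3.2 Formal statement

Let $V$ solve $V=\beta^2+\sigma^2+g^2\,\mathbb E\phi(\sqrt VZ)^2$, with $Z$ standard normal. The right side is a contraction in $V$, because $|\phi'^2+\phi\phi''|\le1$. Let $F(z)=\mathbb E\phi(Z)\phi(Z')$ for centred Gaussians with variance $V$ and covariance $z$, and put $q=F(V)$. For a letter $s$ and $|z|\le q$ define
$$\kappa(s)=\beta^2+\frac{\sigma^2}{K}\sum_{k=1}^K s^k,\qquad\Phi_s(z)=F(\kappa(s)+g^2z).$$
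For a word $s=(s_1,\dots,s_r)$ define
$$Q_r(s;z)=\Phi_{s_1}\circ\dots\circ\Phi_{s_r}(z),\qquad Q_r(s)=Q_r(s;q)=\sum_S\lambda_{r,S}\chi_S(s).$$
The coefficients $\lambda_{r,S}$ are nonnegative (Appendix A). Their decay exponent $\gamma$ is defined by
$$\frac1\gamma=\inf\Big\{p>0:\ \sup_r\sum_S\lambda_{r,S}^p<\infty\Big\}.\tag{2}$$

**Proposition 1** *We have $1<\gamma<\infty$.*

The value of $\gamma$ will cancel from the final result.

Put $g_1=(1+g)/2$. Fix $c_*$ such that $2\sqrt N g_1^{\,c_*\log N}\le N^{-5\gamma}$ for large $N$, and let $L$ be any integer between $c_*\log N$ and $2c_*\log N$. We regard the kernels
$$Q(u,v)=Q_L(uv),\qquad\hat Q(u,v)=\frac{x(u)\cdot x(v)}N$$
as operators on $L^2$. The eigenfunctions of $Q$ are the $\chi_S$, with eigenvalues $\lambda_{L,S}$.

The next proposition bounds what the units contain outside a set of the form $A+A$.

**Proposition 2** *Let $\varepsilon>0$, let $N$ be large, and let $1\le n\le N$. There is a deterministic set $A$ of at most $N^\varepsilon n$ indices of depth at most $L$ with the following property. If $P$ is the projection onto the orthogonal complement of $\{\chi_S:S\in A+A\}$, then*

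(a) $\|PQP\|_{\rm op}\le n^{-2\gamma}$ *and* $\operatorname{tr}PQP\le N^\varepsilon n^{2-2\gamma}$;

(b) $\|P(\mathbb E\hat Q-Q)P\|_{\rm tr}\le N^{\varepsilon-1}n^{2-2\gamma}$;

(c) $\mathbb E\|P(\hat Q-Q)P\|_{\rm HS}^2\le N^{\varepsilon-1}n^{4-4\gamma}$.

The last proposition of this section gives the price of large readout weights.

**Proposition 3** *For every $\varepsilon>0$ there is $c>0$ such that the following holds for large $N$. If $f$ is a task or $f=0$, then with probability at least $1-N^{-c}$,*
$$\|f-w\cdot x\|\ge N^{(1-\gamma)/2-\varepsilon}|w|\qquad\text{for all }w\in\mathbb R^N.$$

## 4 How to build the small network

**Proposition 4** *Let $A$ be a nonempty set of indices of depth at most $L$. Let $f_0$ lie in the span of $\{\chi_S:S\in A+A\}$, with $\|f_0\|\le1$, and let $0<\eta<1/2$. There is a network (1) with at most $C|A|L$ units, an acyclic connection graph, and weights bounded by $(|A|L/\eta)^C$, whose output is within $\eta$ of $f_0$ after $L+1$ steps, for every input and initial state.*

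A network with an acyclic graph has echo states, since finitely many recent inputs determine its state.

**Proof of Theorem 1.** Assume $\varepsilon<1/4$ and put $c_1=(\gamma-1)\varepsilon/8$. Apply Proposition 2 with $n=N^{1/2+\varepsilon/2}$ and a sufficiently small exponent loss. Then $C|A|L\le N^{1/2+\varepsilon}$. By (a) and (b), every fixed unit vector $\psi=P\psi$ satisfies
$$\mathbb E\sum_i\langle\psi,x_i\rangle^2=N\langle\psi,\mathbb E\hat Q\,\psi\rangle\le N^{1-\gamma-7c_1}.$$

Suppose $Pf\neq0$ and take $\psi=Pf/\|Pf\|$. With probability at least $1-N^{-c_1}$ the sum is at most $N^{1-\gamma-6c_1}$. Combine this with Proposition 3, applied with $c_1$ for $\varepsilon$. With probability $1-O(N^{-c})$ we get, for all $w$,
$$|\langle\psi,w\cdot x\rangle|\le N^{(1-\gamma)/2-3c_1}|w|\le N^{-2c_1}\|f-w\cdot x\|.$$
Since $\|Pf\|=\langle\psi,f-w\cdot x\rangle+\langle\psi,w\cdot x\rangle$, it follows that
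$$\|Pf\|\le(1+N^{-2c_1})\operatorname{err}_N(f).\tag{3}$$
This is trivially true if $Pf=0$.

On the event of Proposition 3 we also have $\operatorname{err}_N(f)\ge N^{-\gamma}$. Indeed, if $|w|\le1/(2\sqrt N)$ the error is at least $1/2$, and otherwise that proposition gives the bound. Now apply Proposition 4 with $f_0=f-Pf$ and $\eta=N^{-\gamma-1}$. ∎

## 5 Why the exponent cannot be lowered

**Proof of Theorem 2.** Take $L=\lceil c_*\log N\rceil$ and let $\lambda_{(1)}\ge\lambda_{(2)}\ge\dots$ be the eigenvalues of $Q$. Put
$$m_0=N^{1-\varepsilon},\qquad\zeta=\frac{\varepsilon}{2\gamma+3},\qquad m=\lceil m_0N^\zeta\rceil.$$

*Step 1: $\lambda_{(m)}\ge m^{-\gamma-o(1)}$.* Consider an auxiliary reservoir of size $4m$, for which the same $L$ is admissible. By Proposition 3 with $f=0$, with probability at least $1/2$ its operator $\hat Q$ has $4m$ eigenvalues of size at least $m^{-\gamma-o(1)}$.

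Apply Proposition 2 to this reservoir, with $n=m^{1/2-o(1)}$ chosen so that $|A+A|\le m$. Remove from the range of $P$ also the $m$ leading eigenfunctions of $Q$. At most $2m$ dimensions have been removed in all, so the expected remaining trace of $\hat Q$ is at least $m^{1-\gamma-o(1)}$. By (b) it is at most $\sum_{j>m}\lambda_{(j)}+m^{-\gamma+o(1)}$. For $1/\gamma<p<1$, (2) therefore gives
$$m^{1-\gamma-o(1)}\le\sum_{j>m}\lambda_{(j)}\le C_p\lambda_{(m)}^{1-p}.$$
Let $p$ decrease to $1/\gamma$.

*Step 2: the reservoir solves many tasks.* Return to size $N$. Put $\lambda=m^{-\gamma}N^{-\zeta}$ and apply Proposition 2 with $n=\sqrt{m_0}$ and a small exponent loss. By (c), the expected number of singular values of $P(\hat Q-Q)P$ above $\lambda$ is at most $m_0$. Hence there is a random subspace $H$, of expected codimension at most $mN^{-\zeta/2}$, on which
$$\langle\psi,\hat Q\psi\rangle\ge\langle\psi,Q\psi\rangle-\lambda\|\psi\|^2 .$$

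Let $\Pi$ project onto the $m$ leading Walsh functions. If $\psi\in H$ is orthogonal to all $x_i$, then $\hat Q\psi=0$, and Step 1 gives $\|\Pi\psi\|^2\le N^{-\zeta/2}\|\psi\|^2$. Summing over the $m$ leading indices, we obtain
$$\mathbb E\sum_S\operatorname{err}_N(\chi_S)^2\le2mN^{-\zeta/2}.$$
Averaging over signs shows that at least half of the $2^m$ tasks $m^{-1/2}\sum_S\pm\chi_S$ have $\mathbb E\operatorname{err}_N^2\le4N^{-\zeta/2}$.

*Step 3: counting.* By Hoeffding's inequality, a ball of radius $0.6$ in $L^2$ contains at most a fraction $e^{-0.32m}$ of these $2^m$ tasks. The networks in the theorem have $O(N^{1-2\varepsilon})$ parameters. Their output is Lipschitz in the parameters with constant $\exp(O(TN^{\varepsilon/2}))$. So their outputs are covered by $\exp(O(TN^{1-3\varepsilon/2}))=e^{o(m)}$ balls of radius $0.1$. Some task from Step 2 is at distance at least $1/2$ from all of them. ∎

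## 6 Discussion

The proofs locate the capacity of the reservoir up to a factor $N^\varepsilon$. By (3), a fixed family of $N^{1+\varepsilon}$ input monomials does essentially as well as the reservoir on any given task. By Section 5, the reservoir approximates most of the $N^{1-\varepsilon}$ leading monomials. The square root appears because a trained network can compute these monomials as products.

Earlier work approaches the comparison from several sides.

1. The total capacity of $N$ units is at most $N$ [3]. This bound does not say which functions are reached. Approximation bounds for random reservoirs [6] give sufficient sizes for certain classes of tasks.
2. For feedforward random features, particular tasks need far more random units than trained ones [21]. In high input dimension, $N$ independent features act like a projection onto leading kernel eigenfunctions [5, 13]. These are the closest precedents for (3). They treat independent features, whereas reservoir units are coupled through a matrix that is reused at every step.
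3. State spaces can be reduced by canonicalization [7]. Layers whose units have boundedly many parameters can be compressed by moment matching [19]. Neither result gives the size bound of Theorem 1.

Several ingredients are known. The limit kernel is the recurrent kernel of [9, 4], and its positive expansions follow [11]. Gaussian conditioning comes from [2], and was applied to reused weights in [20]. The path density in Appendix C is the one underlying [1, 14]. Expansions in $1/N$ are known for feedforward networks [8] and, at a physical level of rigour, for recurrent ones [17]. Saving a square root by splitting monomials goes back to [15]; see also [12].

The theorems are asymptotic and say nothing numerical about 400 and 20 units. The small network is constructed explicitly and has large weights. We do not claim that gradient descent finds it. The following questions remain open.

1. Does the law hold for real-valued or correlated input? Our proof uses the group structure of $G$.
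2. Does it hold for sparse reservoirs such as those in [10], or with output feedback?
3. What replaces it when $g$, $\sigma$ or $K$ vary with $N$?

## A Proof of Proposition 1, and properties of the limit kernel

By Mehler's formula, $F$ is a power series with nonnegative coefficients. By Price's formula, $F^{(k)}(z)=\mathbb E\phi^{(k)}(Z)\phi^{(k)}(Z')$. So $F$ is smooth on $[-V,V]$, each $\Phi_s$ is a $g^2$-contraction of $[-q,q]$, and $\Phi_{\mathbf 1}(q)=q$. By the chain rule, the iterates of $\Phi_{\mathbf 1}$ have derivatives of each order bounded uniformly in the number of iterations. Put
$$J_{k,r}(s;z)=\prod_{j=1}^k\Phi'_{s_j}\big(Q_{r-j}(s_{j+1},\dots,s_r;z)\big),\qquad J_r(s)=J_{r,r}(s;q).$$
Note that $J_{r,r}=\partial_zQ_r$.

All these functions have nonnegative coefficients when expanded in Walsh functions and powers of $z$. Hence their Walsh coefficients at any $|z|\le q$ are dominated by those at $z=q$.

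Since $\phi$ is not a polynomial, $F$ has a positive coefficient of some degree $j>K$. All Walsh coefficients of $\kappa^{j-1}$ and $\kappa^j$ are positive. So for some $0<c_0\le q$,
$$\Phi_s(z)-c_0\,1[s=\mathbf 1]\,(1+z)\quad\text{has nonnegative coefficients.}\tag{4}$$
In particular $\hat J_r(S)\ge(c_02^{-K})^r$ for every $S$ of depth at most $r$. Equivalently, the matrix $(J_r(vv'))_{v,v'\in G^r}$ is $\succeq c_0^rI$.

**Lemma 1** *Let $0<\delta<1$.*

(a) *The Walsh coefficients of $J_{k,r}(\cdot\,;q)$ are at most $C_\delta\lambda_{r,S}^{1-\delta}$.*

(b) *If $\sup_r\sum_S\hat J_r(S)^p<\infty$ for some $0<p<1$, then $1/\gamma\le p$.*

**Proof.** (a) Replace $\beta^2$ by $\vartheta\beta^2$ in the $k$-th map only, and expand $Q_r=\sum_j\vartheta^jQ^{[j]}$. Each $Q^{[j]}$ has nonnegative coefficients, and $\sum_jjQ^{[j]}=\beta^2g^{-2}J_{k,r}$. The uniform derivative bounds give $\sum_jj^mQ^{[j]}(\mathbf 1)\le C_m$ for each $m$. Apply Hölder's inequality to $\sum_jj\,\widehat{Q^{[j]}}(S)$, with $m\ge1/\delta$.

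(b) Write $s_{\le r}$ and $S_{\le r}$ for the restrictions to times at most $r$. We have
$$Q_{r+1}(s)-Q_r(s_{\le r})=\int_q^{\Phi_{s_{r+1}}(q)}J_{r,r}(s_{\le r};z)\,dz.$$
The coefficient of this difference at $S$ is at most $2q\hat J_r(S_{\le r})$ in absolute value. Also $\hat J_r(S)\le J_r(\mathbf 1)\le g^{2r}$. For $p<p'\le1$, the $p'$-th powers of the coefficients therefore sum to at most $Cg^{2r(p'-p)}$. Sum over $r$. ∎

**Proof of Proposition 1.** We have $\sum_S\hat J_r(S)^p\le2^{Kr(1-p)}g^{2rp}$, which is bounded for some $p<1$. So $\gamma>1$ by (b). By (a) and (4), all $2^{Kr}$ coefficients of $Q_r$ are at least $c^r$. So the sums in (2) are unbounded for small $p$. ∎

**Lemma 2** *For $\varepsilon>0$, $r\ge1$ and $0<\tau\le1$, the set $\{S:\lambda_{r,S}\ge\tau\}$ lies in a set $A+A$, where $A$ consists of at most $C_\varepsilon r\,\tau^{-1/(2\gamma)-\varepsilon}$ indices of depth at most $r$.*

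**Proof.** Cut time at $k\in\{0,\dots,r\}$. Expanding $Q_k(s;z)=\sum_jU_j(s)(z/q)^j$ gives
$$Q_r(s)=\sum_jU_j(s_{\le k})\,U'_j(s_{>k}),\qquad U_j'=(Q_{r-k}/q)^j.$$
Here $U'_j(\mathbf 1)=1$ and $\sum_jj^mU_j(\mathbf 1)\le C_m$ for each $m$. For small $\delta>0$, the terms with $j>j_0:=C_\delta\tau^{-\delta}$ thus contribute less than $\tau/2$ to any coefficient.

If $\lambda_{r,S}\ge\tau$, some $j\le j_0$ therefore has
$$\hat U_j(S_{\le k})\,\hat U'_j(S_{>k})\ge\tau':=\tau/(2j_0+2).$$
Suppose that the two factors are the $i$-th and the $i'$-th largest coefficients of $U_j$ and $U_j'$. Then at least $ii'$ coefficients of $Q_r$ are $\ge\tau'$. So $ii'\le C\tau'^{-1/\gamma-\delta}$ by (2), and one of $i,i'$ is at most the square root of this bound.

We obtain lists $A_k,A'_k$ of size at most $C\tau^{-1/(2\gamma)-\varepsilon}$ such that each $S$ with $\lambda_{r,S}\ge\tau$ has $S_{\le k}\in A_k$ or $S_{>k}\in A_k'$. Put $\emptyset$ into $A_0$.

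Given $S$, take the largest $k$ with $S_{\le k}\in A_k$. Either $k=r$, or $S_{>k+1}\in A'_{k+1}$. So we may let $A$ consist of all members of the $A'_k$ and all members of the $A_k$, the latter also extended in every way at time $k+1$ if $k<r$. ∎

**Lemma 3** *For $\varepsilon>0$ there are arbitrarily large $n$ for which some words $v^1,\dots,v^n$ of a common length $\ell$ satisfy $(J_\ell(v^iv^j))_{i,j}\succeq2n^{1-\gamma-\varepsilon}I$.*

**Proof.** Put $\gamma'=\gamma+\varepsilon/2$. For arbitrarily large $k$, some $J_\ell$ has $k$ coefficients of size at least $k^{-\gamma'}$. Otherwise Lemma 1(b) would give $1/\gamma\le1/\gamma'$.

We use the restricted invertibility theorem [18]: if $M$ vectors in $\mathbb R^k$ satisfy $\sum z_iz_i^{\mathsf T}=I$, then some $\lfloor k/4\rfloor$ of them have Gram matrix $\succeq\frac k{4M}I$. Apply it to the vectors $2^{-K\ell/2}(\chi_S(v))_S$, $v\in G^\ell$, with $S$ running over the $k$ indices. This gives $n=\lfloor k/4\rfloor$ words with $(J_\ell(v^iv^j))\succeq\frac14k^{1-\gamma'}I$. ∎

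## B Runs of logarithmic length

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(N^{-D})$ for every $D$. We write $X\prec Y$ if $|X|\le N^\varepsilon Y$ for every $\varepsilon>0$ and all large $N$. For random $X$ this is required w.o.p. All such bounds are uniform in the histories and indices involved.

**Conditioning.** A *query* is a vector $v$ for which we reveal $Wv$. It may depend on earlier answers and on randomness independent of $W$. Given the answers so far, the restriction of $W$ to the orthogonal complement of the queries still has its original Gaussian law. Thus, if $e_1,e_2,\dots$ is the Gram–Schmidt basis of the queries, the vectors $\sqrt NWe_k/g$ are independent standard Gaussian vectors. For $(\log N)^{O(1)}$ queries it follows that w.o.p. every $v$ in their span satisfies
$$|Wv|\le g_1|v|,\qquad|Wv|_\infty\prec|v|/\sqrt N.\tag{5}$$

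Let $h^{\rm init}$ have independent $\mathcal N(0,V)$ entries, independent of the weights. Let $x^r(u)$ be the state reached from $\phi(h^{\rm init})$ by reading $u_r,\dots,u_1$. By (5), for each $u$ and $L\le r\le T$,
$$|x(u)-x^r(u)|\le N^{-5\gamma}\quad\text{w.o.p.}\tag{6}$$

**Several runs at once.** For $R\le4$ let $I=\{1,\dots,R\}\times\{0,\dots,L+1\}$. For $\alpha=(\rho,t)$ put $\alpha^+=(\rho,t+1)$. For $h\in\mathbb R^I$ let $\phi^+(h)^\alpha=\phi(h^{\alpha^+})$ if $t\le L$, and $0$ if $t=L+1$.

Let $B$ be any positive semidefinite matrix on $I$ with bounded entries. Let $\xi_1,\dots,\xi_N$ be independent $\mathcal N(0,B)$ vectors, independent of $W$. Define
$$h_i=\xi_i+\sum_jW_{ij}\phi^+(h_j),\qquad a(h)=g^2\phi^+(h)\phi^+(h)^{\mathsf T},\qquad\hat\Gamma=B+\frac1N\sum_ia(h_i).$$
Let $\bar a(\Gamma)$ be the mean of $a$ under $\mathcal N(0,\Gamma)$. Let $\Gamma=\Gamma(B)$ solve $\Gamma=B+\bar a(\Gamma)$, and put $\Delta=\hat\Gamma-\Gamma$. Both $h$ and $\Gamma$ are determined recursively in $t$.

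For an unordered pair $e=\{\alpha,\alpha'\}$ write $e^+=\{\alpha^+,\alpha'^+\}$. By Price's formula $|\partial\bar a_e/\partial\Gamma_{e^+}|\le g^2$. Apart from $\Gamma_{e^+}$, the entry $\bar a_e$ depends only on the two corresponding variances, with bounded derivatives.

The runs for histories $u^1,\dots,u^R$ are a special case. Put $u_0^\rho=\mathbf 1$. Let $B_{\alpha\alpha'}=\kappa(u^\rho_tu^{\rho'}_{t'})$ if $t,t'\le L$, let it be $V$ if $t=t'=L+1$, and let it be $0$ otherwise. Then $\phi(h^{\rho,1})=x^L(u^\rho)$, all diagonal entries of $\Gamma$ equal $V$, and for $t,t'\le L$,
$$\Gamma_{\alpha\alpha'}=\kappa(u^\rho_tu^{\rho'}_{t'})+g^2Q_{L-\max(t,t')}(s;z),\qquad s_j=u^\rho_{t+j}u^{\rho'}_{t'+j}.\tag{7}$$
Here $z=q$ if $t=t'$, and $z=0$ otherwise.

**Lemma 4** *We have $\Delta_e\prec N^{-1/2}$, and $\max_{i,\alpha}|h_i^\alpha|\le(\log N)^{2/3}$ w.o.p. For a fixed smooth function of two coordinates, bounded with all its derivatives, the average over $h_1,\dots,h_N$ differs from the mean under $\mathcal N(0,\Gamma)$ by $\prec N^{-1/2}$. The same holds with any length $O(\log N)$ in place of $L$.*

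**Proof.** Conditioning gives $h_i^\alpha=c_\alpha\cdot\zeta_i$. Here the $\zeta_i$ are independent standard Gaussian vectors of dimension $O(\log N)$, and the $c_\alpha$ are bounded random vectors with Gram matrix $\hat\Gamma$. This implies the maximum bound.

Hoeffding's inequality and a net show that the average of a test function at $(c\cdot\zeta_i,c'\cdot\zeta_i)$ is within $\prec N^{-1/2}$ of its mean, simultaneously for all bounded $c,c'$. In particular $\hat\Gamma-B-\bar a(\hat\Gamma)\prec N^{-1/2}$ entrywise. Apply the contraction bound for $\bar a$, first to the diagonal entries and then to the others. ∎

## C Proof of Proposition 2

### C.1 Expansion in $1/N$

We first keep $B$ general. An *observable* is a smooth function $\Psi(h_N,\hat\Gamma)$ of boundedly many coordinates and entries. We require its derivatives of each order, including order zero, to be uniformly bounded while $\hat\Gamma$ stays bounded. Write $\bar\Psi(\Gamma)$ for the mean of $\Psi(h,\Gamma)$ over $h\sim\mathcal N(0,\Gamma)$. By Price's formula this is again an observable.

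We use three kinds of functions of $B$.

- A *vertex* is a smooth function of a principal submatrix of $\Gamma(B)$ of bounded size, with the same derivative bounds.
- A *line* is a product, of any length, of consecutive factors $\partial\bar a_e/\partial\Gamma_{e^+}$, $\partial\bar a_{e^+}/\partial\Gamma_{e^{++}},\dots$, evaluated at $\Gamma(B)$.
- A *diagram* is a sum of $(\log N)^{O(1)}$ products of boundedly many vertices and lines.

Diagrams are $\prec1$. The entries of $\partial\Gamma/\partial B=(\mathrm{Id}-D\bar a(\Gamma))^{-1}$ are diagrams. Indeed, a path in the Neumann series can pass from off-diagonal to diagonal pairs at most once. By the product rule, derivatives of diagrams with respect to $B$ are diagrams.

**Lemma 5** *For each observable $\Psi$ and each $k$ there are diagrams $d_j$ with*
$$\mathbb E\Psi-\sum_{j<k}N^{-j}d_j(B)\prec N^{-k}.$$
*The same holds, with $d_0=0$, for the moments $\mathbb E\Delta_{e_1}\cdots\Delta_{e_d}$, $d\ge1$.*

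**Proof.** By continuity we may assume that $B$ is positive definite. Let $\mathbb E^\theta$, $0\le\theta\le1$, refer to the system in which column $N$ of $W$ is multiplied by $\sqrt\theta$. In that system, $a(h_N)$ enters $\hat\Gamma$ with weight $\theta/N$.

*Step 1: each fixed derivative of $\mathbb E^\theta\Psi$ with respect to $B$ is $\prec1$.* The directions $cc^{\mathsf T}$, with $c$ a coordinate vector or a sum of two, span all directions. Replacing $B$ by $B+\sum_ls_l^2c_lc_l^{\mathsf T}$ amounts to adding $\sum_ls_lZ_{il}c_l$ to $\xi_i$, with independent standard normal $Z_{il}$. So it suffices to bound fixed mixed derivatives $\partial^\nu h_i^\alpha$ with respect to the $s_l$ at zero.

These derivatives are computed by $O(\log N)$ queries. We have $\partial^\nu\phi(h^\alpha)=\phi'(h^\alpha)\partial^\nu h^\alpha$ plus products of lower derivatives. Suppose that the lower derivatives are $\prec1$ entrywise. The first bound in (5), iterated over $t$, gives $|\partial^\nu\phi(h^\alpha)|\prec\sqrt N$. The second then gives $|\partial^\nu h^\alpha|_\infty\prec1$.

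On the exceptional event, the derivatives are bounded by a fixed polynomial in $N$, $\max|Z_{il}|$ and $(1+\|W\|_{\rm op})^L$. Its second moment is $N^{O(1)}$, so this event contributes negligibly.

*Step 2: an identity.* Given $W$, the map $\xi\mapsto h$ is triangular with Jacobian one. Averaging over the independent rows of $W$ shows that $(h_1,\dots,h_N)$ has density $\prod_ip_{\hat\Gamma}(h_i)$, where $p_\Gamma$ is the density of $\mathcal N(0,\Gamma)$. This density depends on $B$ and $\theta$ only through $B+\theta a(h_N)/N$. Hence
$$\partial_\theta\mathbb E^\theta\Psi=\frac1N\sum_e\partial_{B_e}\mathbb E^\theta[a_e(h_N)\Psi].$$
At $\theta=0$, the vector $h_N$ is conditionally $\mathcal N(0,\hat\Gamma)$ given the others. So $\mathbb E^0[\Psi-\bar\Psi]=0$. Taylor's formula around $\theta=1$ and Step 1 give
$$\mathbb E[\Psi-\bar\Psi]+\sum_{j=1}^k\frac{(-1)^j}{j!N^j}\sum_{e_1,\dots,e_j}\partial_{B_{e_1}}\cdots\partial_{B_{e_j}}\mathbb E\big[a_{e_1}\cdots a_{e_j}(\Psi-\bar\Psi)\big]\prec N^{-k-1}.\tag{8}$$

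*Step 3: induction on $k$.* The case $k=0$ is trivial. Suppose that all observables have expansions of order $k$, uniformly for bounded $B$. The remainders are $\prec N^{-k}$, and all their fixed derivatives are $\prec1$. On unit segments in the directions $cc^{\mathsf T}$, apply the interpolation inequality
$$\|r'\|_\infty\le C_m\big(\|r\|_\infty+\|r\|_\infty^{1-1/m}\|r^{(m)}\|_\infty^{1/m}\big)$$
with $m$ arbitrarily large. It shows that the fixed derivatives of the remainders are also $\prec N^{-k}$. By (8), every $\mathbb E[\Psi-\bar\Psi]$ thus has an expansion of order $k+1$ without constant term.

Next we expand the moments of $\Delta$ to order $k+1$, by downward induction on the degree $d$. For $d\ge2k+2$ they are $\prec N^{-k-1}$ by Lemma 4. For smaller $d$ put $Y=\Delta_{e_2}\cdots\Delta_{e_d}$. Exchangeability of the units gives
$$\mathbb E[\Delta_eY]=\mathbb E\big[(a_e(h_N)-\bar a_e(\hat\Gamma))Y\big]+\mathbb E\big[(\bar a_e(\hat\Gamma)-\bar a_e(\Gamma))Y\big].$$
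Since $Y$ is a polynomial in $\hat\Gamma$ with vertices as coefficients, the first term is a sum of vertices times expressions $\mathbb E[\Psi-\bar\Psi]$. By Taylor's formula, the second term is $\sum_{e'}D\bar a(\Gamma)_{ee'}\mathbb E[\Delta_{e'}Y]$, plus vertices times moments of higher degree, plus an error $\prec N^{-k-1}$. Multiplying by $(\mathrm{Id}-D\bar a(\Gamma))^{-1}$ gives the expansion in degree $d$, again without constant term.

Finally, a Taylor expansion of $\bar\Psi(\hat\Gamma)$ around $\Gamma$ gives the expansion of $\mathbb E\bar\Psi$, and hence of $\mathbb E\Psi$, to order $k+1$. ∎

### C.2 Walsh coefficients of the terms

Now let $B$ come from histories $u^1,\dots,u^R$. Call a function of their first $L$ letters *tame* if the following holds for all $\varepsilon,D>0$ and large $N$. Up to a uniform error $N^{-D}$, it is a sum of at most $N^\varepsilon$ functions $H$, each with Walsh support in a set $\prod_\rho(A_\rho+A_\rho)$ and with
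$$\|\hat H\|_{\ell^1}\prod_\rho|A_\rho|^{\gamma-1}\le N^\varepsilon.\tag{9}$$
There are only $2^{KRL}=N^{O(1)}$ coefficients, so the error is also negligible in the $\ell^1$ norm of the coefficients.

Tameness is preserved by sums of $(\log N)^{O(1)}$ terms. It is also preserved by products of boundedly many factors, because $(A+A)+(A'+A')=(A+A')+(A+A')$.

*Entries of $\Gamma$ and lines are tame.* Lines along diagonal pairs are constants. By (7), it remains to treat $Q_r(s;z)$ and $J_{k,r}(s;z)$. Group their indices dyadically, according to $\tau\le\lambda_{r,S}<2\tau$, and discard the groups with $\tau$ below a large negative power of $N$.

By (2) and Lemma 1(a), a group has $\ell^1$ norm $\prec\tau^{1-1/\gamma}$. By Lemma 2, it lies in $A+A$ with $|A|\prec\tau^{-1/(2\gamma)}$. Moreover $\chi_S(s)=\prod_\rho\chi_{\pi_\rho(S)}(u^\rho)$, for additive maps $\pi_\rho$ of which at most two are nonzero. So the left side of (9) is $\prec\tau^{1-1/\gamma}\tau^{-(\gamma-1)/\gamma}=1$.

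*Vertices are tame.* Fix a small $\delta>0$. For each position $(\rho,t)$ occurring in the vertex, keep the letters $u_t^\rho,\dots,u^\rho_{t+\lceil\delta\log N\rceil}$. Replace all other letters by $\mathbf 1$. This gives a matrix $\Gamma'$ that depends on $O(\delta\log N)$ letters. By (7), its relevant entries differ from those of $\Gamma$ by at most $N^{-c\delta}$.

Expand the vertex around $\Gamma'$, to a fixed order large enough to leave an error $N^{-D}$. Each term is a product of boundedly many entries of $\Gamma$ and one bounded function of those $O(\delta\log N)$ letters. That function satisfies (9) with $N^{O(\delta)}$ on the right. Since $\delta$ is arbitrary, the vertex is tame.

Thus all diagrams are tame. Put $\hat Q^L(u,v)=x^L(u)\cdot x^L(v)/N$. For $e=\{(\rho,0),(\rho',0)\}$ we have $\Delta_e=g^2(\hat Q^L-Q)(u^\rho,u^{\rho'})$. By Lemma 5, the three functions
$$Q,\qquad N(\mathbb E\hat Q^L-Q),\qquad N\,\mathbb E\big[(\hat Q^L-Q)(u^1,u^2)\,(\hat Q^L-Q)(u^3,u^4)\big]$$
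are tame, with $R=2,2,4$.

Decompose them with a small exponent loss $\varepsilon'$. Let $A$ be the union of all the sets $A_\rho$ of size at most $n$ that occur, together with the set from Lemma 2 for $r=L$ and $\tau=n^{-2\gamma}$.

Consider the coefficients whose $R$ indices all lie outside $A+A$. Only terms with all $|A_\rho|>n$ contribute to them. By (9), their absolute values sum to at most $2N^{2\varepsilon'}n^{-R(\gamma-1)}$. For the first function this sum bounds the trace in (a). For the second it bounds $N$ times the trace norm in (b). For the third, the coefficients at $(S,S',S,S')$ add up to $N$ times the expectation in (c). The operator norm bound in (a) holds by the choice of $\tau$.

Finally, (6) allows us to replace $\hat Q^L$ by $\hat Q$. ∎

## D Proof of Proposition 3

We prove the statement with $2\eta$ in place of $\varepsilon$, for $0<\eta\le\min(1,\gamma-1)/4$. In this appendix put
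$$\varepsilon=\frac\eta{10\gamma+30},\qquad t_0=N^{-\eta},\qquad a_0^2=N^{1-\gamma-3\varepsilon},\qquad r_0=t_0a_0.$$
Then $a_0\le t_0^2$.

The plan is to find about $0.6N$ histories, each of which exposes fresh Gaussian randomness of size $a_0$. Each gives two test points. This makes about $1.2N$ constraints, which is too many for $N$ output weights.

### D.1 A tree of histories

Draw a random history $u$. A *node* is a history obtained by attaching a word $v$ of more recent letters to $u$. Its state is $x^{L+|v|}(vu)$. All words will have length $O(\log N)$.

We query nodes in batches. Let $X$ be the matrix whose columns are the states of a batch. Let $E$ be the span of all earlier queries, including the $L$ used to compute $x^L(u)$. The *residual matrix* of the batch is
$$\Sigma=X^{\mathsf T}P_{E^\perp}X/N.$$
Given the past, $WP_{E^\perp}X$ has independent $\mathcal N(0,g^2\Sigma)$ rows.

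**The root.** Let $M$ be the matrix $(F(\Gamma_{tt'}))_{1\le t,t'\le L+1}$ for the single run $u$. Its last row is $(0,\dots,0,q)$, and $M_{tt'}=\Phi_{u_tu_{t'}}(M_{t+1,t'+1})$ for $t,t'\le L$.

Place an end marker at position $L+1$. Let $E_k$ be the 0–1 matrix that records whether the windows of length $k$ starting at $t$ and $t'$, cut off at the marker, agree. By (4), the Schur product theorem and induction, $M\succeq c_0^kE_k$.

Take $k=\lceil\sqrt{\log N}\rceil$. With probability at least $1-(L+1)^22^{-k}\ge3/4$, all windows are distinct, so that $E_k=I$. We call such $u$ *admissible* and assume this for now. By Lemma 4, the root then has residual at least $c_0^k/2\ge N^{-\varepsilon}$ w.o.p.

**Lemma 6** *For $n\ge1$ and $\vartheta>0$ there is $\delta>0$ with the following property. Suppose that a batch has $\Sigma\succeq a^2M$, where $0<a\le N^{-\varepsilon/2}$ and $M\succeq0$ is block diagonal with entries bounded by one. Let the next batch consist of at most $\delta N$ children of its nodes, at most $n$ from each block. Then w.o.p. the next residual matrix satisfies $\Sigma'\succeq a^2(M'-\vartheta I)$, where*
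$$M'_{jk}=g^2M_{\bar j\bar k}\,\frac1N\sum_i\Pi_{ii}\,\phi'(h_i^j)\phi'(h_i^k).$$
*Here $\bar j$ is the parent of $j$, and $\phi(h^j)$ is the state of $j$. The matrix $\Pi$ is an orthogonal projection whose corank is at most $\dim E$ plus the sizes of the two batches.*

**Proof.** Write $WP_{E^\perp}X=\zeta+gaZ$ with $\zeta$ and $Z$ independent, where $Z$ has independent $\mathcal N(0,M)$ rows. Condition on the past and on $\zeta$. The new states have the form $X'_{ij}=\phi(\mu_{ij}+gaZ_{i\bar j})$, with $\mu$ known.

Write $X'=\mathbb EX'+ga\,\Xi$. The entries of $\Xi$ are centred and uniformly subgaussian. They are independent across rows and across blocks. Within a block,
$$\operatorname{Cov}(\Xi_{ij},\Xi_{ik})=\phi'(\mu_{ij})\phi'(\mu_{ik})M_{\bar j\bar k}+O(a).$$
Let $\Pi$ project onto the orthogonal complement of $E$ and of the columns of $X$ and $\mathbb EX'$. Then $\Sigma'\succeq g^2a^2\,\Xi^{\mathsf T}\Pi\,\Xi/N$.

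For a fixed unit vector $v$, the coordinates of $\Xi v$ are independent and centred, with subgaussian norm at most $C\sqrt n$. For such a vector the Hanson–Wright inequality [16] gives
$$\mathbb P\big(\big||\Pi\,\Xi v|^2-\mathbb E|\Pi\,\Xi v|^2\big|>\vartheta N/4\big)\le2e^{-c(n,\vartheta)N}.$$
A $1/4$-net has at most $9^{\delta N}$ points. So for small $\delta$, the matrix $\Xi^{\mathsf T}\Pi\,\Xi/N$ is w.o.p. within $\vartheta/2$ of its mean in operator norm. Finally $h_i^j-\mu_{ij}\prec a$, so we may replace $\mu$ by $h$. ∎

**Growing the tree.** Take $n\ge2$, $\ell$ and $v^1,\dots,v^n$ from Lemma 3. Then choose $\vartheta$ small, and then $\delta$ small.

Suppose that a batch has $\Sigma\succeq a^2I$. Draw a uniform word $\pi\in G^\ell$, and attach the $n$ words $\pi v^i$ (componentwise products) to every node, one letter at a time. After $j$ steps, the descendants of each node form a block, indexed by the distinct parts of length $j$ read so far. We claim that then
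$$\Sigma\succeq a^2\Big(1-\frac1{2\ell}\Big)^j\bigoplus\big(J_j(vv')\big)_{v,v'}.$$

Two nodes in the same block share all older letters. So by Lemma 4, the average of $g^2\phi'\phi'$ for two of their children tends to $\Phi'_{s_1}(Q_j(s_2,\dots,s_{j+1}))$, where $s$ is the product of the two attached words. Multiplying this by $J_j(s_2,\dots,s_{j+1})$ gives $J_{j+1}(s)$. As long as the batches have at most $\delta N$ nodes, $\Pi$ has corank $O(\ell\delta N)$. So the blocks of $M'$ are as close to those of $J_{j+1}$ as we wish. The latter are $\succeq c_0^\ell I$, and the claim follows by induction from Lemma 6.

After $\ell$ steps, the batch size has been multiplied by $n$, and $\Sigma\succeq a^2n^{1-\gamma-\varepsilon}I$. Start from the root with $a^2=N^{-\varepsilon}$ and repeat, with independent words $\pi$, until the batch size lies in $(\delta N/n,\delta N]$. W.o.p. this batch has $\Sigma\succeq N^{1-\gamma-2\varepsilon}I$. At most $3\ell\delta N$ queries have been made.

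**Filling the space.** Now attach a single uniform letter to all nodes of the batch. Repeat this until the batches of this phase contain $m$ nodes in total, with $0.6N\le m\le0.61N$. This takes boundedly many steps.

In each step apply Lemma 6 with $M=I$. The projection has trace at least $0.3N$. By Lemma 4, $\phi'(h_i^j)\ge c$ for all but $0.1N$ units. So $M'\succeq c'I$, with $c'$ independent of $\vartheta$ and $\delta$, and each step loses only a constant factor. Thus w.o.p. all batches of this phase have $\Sigma\succeq a_0^2I$.

Finally draw a uniform letter $e$, and attach $e$ and $-e$ to each of these $m$ nodes. This gives $2m$ *test histories*. We call $u$, $h^{\rm init}$ and the random words and letters the *design*. Before conditioning on admissibility, each test history is uniformly distributed.

Let $Y$ be the $2m\times N$ matrix of their states, and let $\mathbf f$ be the vector of values of $f$ on them. Write $|\cdot|_*$ for the root mean square norm on $\mathbb R^{2m}$.

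### D.2 One weight vector

Fix the design, a real number $\tau$, and $w$ with $1/2\le|w|\le2$. Put
$$s(w)=\min\{|w_I|:I\subset\{1,\dots,N\},\ |I|=\lfloor0.9N\rfloor\}.$$
In each batch of the filling phase, write $WP_{E^\perp}X=\zeta+ga_0Z$, where $Z$ has independent standard normal entries. Condition on the past and on $\zeta$. The two test states of a node are $\phi(\mu^\pm+ga_0Z_j)$, where $Z_j$ is its column of $Z$. Put $D^\pm=\phi'(\mu^\pm)$.

Call the node *regular* if both of the following hold.

- All entries of $D^\pm$ are at least $N^{-\varepsilon}$.
- For every unit vector $(c_+,c_-)$, we have $|c_+D_i^++c_-D_i^-|\ge c$ for all but $0.1N$ units.

For small $c$, all nodes are regular w.o.p. The first condition follows from the maximum bound in Lemma 4. For the second, the two preactivations have a nondegenerate Gaussian limit $(Z^+,Z^-)$, with covariance $V-2\sigma^2$. So $c_+\phi'(Z^+)+c_-\phi'(Z^-)$ has no atom at zero. Now use compactness of the unit circle and Lemma 4 with smooth cutoffs.

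At a regular node, the matrix with columns $(w_iD_i^+)_i$ and $(w_iD_i^-)_i$ has singular values at least $N^{-\varepsilon}/2$ and $c\,s(w)$. The linear Taylor term in $Z_j$ of the two outputs is therefore a Gaussian vector in $\mathbb R^2$ with density at most $CN^\varepsilon/(a_0^2s(w))$. The Taylor remainder has variance $O(a_0^4)$, so it deviates from its mean by more than $r_0$ with probability $O(a_0^4/r_0^2)=O(t_0^2)$. Hence the pair $p_j$ of entries of $\tau\mathbf f-Yw$ belonging to this node satisfies
$$\mathbb E\exp(-|p_j|^2/r_0^2)\le CN^\varepsilon t_0^2/s(w).$$

The columns $Z_j$ of a batch are independent, and the residual bound and regularity are decided before they are drawn. Let $\mathcal G$ be the event that all residual bounds hold and all nodes are regular. Multiplying over nodes and batches gives
$$\mathbb P\big(\mathcal G,\ |\tau\mathbf f-Yw|_*\le5r_0\big)\le\big(CN^\varepsilon t_0^2/s(w)\big)^m.\tag{10}$$

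### D.3 All weight vectors at once

Let $\omega_N$ be the volume of the unit ball in $\mathbb R^N$. We have $\int_{|w|\le2}s(w)^{-m}dw\le C^N\omega_N$. To see this, sum over the at most $2^N$ sets $I$ and use polar coordinates in $w_I$, noting that $m<\lfloor0.9N\rfloor$. By (10), the set
$$\Omega_\tau=\{w:\ 1/2\le|w|\le2,\ |\tau\mathbf f-Yw|_*\le5r_0\}$$
satisfies
$$\mathbb E[1_{\mathcal G}\operatorname{vol}\Omega_\tau]\le C^N(N^\varepsilon t_0^2)^m\omega_N.\tag{11}$$

We show that one good weight vector would make this volume too large. Apply Proposition 2(a,b) with $n=N^{1/2-\varepsilon}$ and exponent loss $\varepsilon/4$. Split $x$ into its Walsh components in $A+A$ and the rest. The test histories are uniform, so (6) and Markov's inequality give the following with probability at least $1-N^{-\varepsilon}$:
$$Y=Y_1+Y_2,\qquad\operatorname{rank}Y_1\le d:=\lfloor N^{1-\varepsilon}\rfloor,\qquad\|Y_2\|_{\rm HS}^2\le2mNb_0^2,$$
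where $b_0^2=N^{1-\gamma+2\gamma\varepsilon}$.

Put $\rho=r_0/b_0=t_0N^{-(\gamma+3/2)\varepsilon}$. Take a subspace $H\subset\ker Y_1$ of dimension $N-d$. On the ball of radius $\rho$ in $H$, the mean of $|Yw'|_*^2$ is at most $2r_0^2$. So $|Yw'|_*\le2r_0$ on at least half of this ball. Every $w''\perp H$ with $|w''|\le r_0/\sqrt N$ has $|Yw''|_*\le r_0$. The sums $w'+w''$ fill a set of volume at least
$$\tfrac12\rho^{N-d}(r_0/\sqrt N)^d\,\omega_{N-d}\,\omega_d\ge(\rho/2)^N\omega_N.$$

We may assume $|\mathbf f|_*\le N$, which fails with probability at most $N^{-2}$. Suppose that $|\tau\mathbf f-Yw|_*\le r_0$ for some unit vector $w$ and some $|\tau|\le2\sqrt N$. Let $\tau'$ be the nearest point of a fixed grid with spacing $r_0/N$. Then $\Omega_{\tau'}$ contains all the points $w+w'+w''$. By (11), Markov's inequality and a union bound over the grid, this happens on $\mathcal G$ with probability at most
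$$C^N(N^\varepsilon t_0^2)^m\rho^{-N}\le\big(Ct_0^{0.2}N^{(\gamma+3)\varepsilon}\big)^N=(CN^{-\eta/10})^N.$$

Call the design *successful* if (6) holds at all test histories, and $|\tau\mathbf f-Yw|_*>r_0$ for all unit $w$ and all $|\tau|\le2\sqrt N$. We have shown that an admissible $u$ and an unsuccessful design occur together with probability at most $2N^{-\varepsilon}$. So, for all reservoirs outside a set of probability $8N^{-\varepsilon}$, at least half of the designs are successful.

Fix such a reservoir and average over the design. Since each test history is uniform,
$$\|\tau f-w\cdot x\|^2\ge\tfrac12(r_0/2)^2\qquad(|w|=1,\ |\tau|\le2\sqrt N).$$
For $|\tau|>2\sqrt N$ the same bound is immediate if $\|f\|=1$, and $\tau$ is irrelevant if $f=0$. Apply the bound to $w/|w|$ with $\tau=1/|w|$. Since $r_0\ge3N^{(1-\gamma)/2-2\eta}$, the proposition follows. ∎

## E Proof of Proposition 4

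Let $0<\delta<1$. For a letter $e$ put $k_e=(e\cdot u_1-K)/\delta$. This is an affine function of the current input. It vanishes if $u_1=e$, and is at most $-2/\delta$ otherwise. Let $z$ be an affine function of the previous state, with $|\delta z|\le1$. Taylor's formula and the exponential decay of $\phi'$ and $\phi''$ give
$$\frac{\phi(k_e+\delta z)-\phi(k_e)}\delta=1[u_1=e]\,z+O(\delta(1+z^4)),\tag{12}$$
$$\frac{\phi(k_e+1+\delta z)+\phi(k_e+1-\delta z)-2\phi(k_e+1)}{\delta^2\phi''(1)}=1[u_1=e]\,z^2+O(\delta(1+z^4)).\tag{13}$$
The left sides are linear combinations of two and of three units of the form (1).

For an index $S$, let $S^-$ be obtained by deleting its elements at time $1$ and lowering all other times by one. Then
$$\chi_S(u)=\sum_{e\in G}\pm1[u_1=e]\,\chi_{S^-}(u_2,u_3,\dots),$$
with signs depending on $S$ and $e$. Close $A$ under $S\mapsto S^-$, which gives at most $|A|(L+1)$ indices. By (12) and induction on depth, each of the corresponding Walsh functions is represented as an affine function of the state, with error $O(L\delta)$. Each needs $2^{K+1}$ units, which receive connections only from units of smaller depth.

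Given $u_1=e$, the function $f_0$ is a quadratic form in the at most $|A|$ signals $\chi_{S^-}(u_2,u_3,\dots)$, $S\in A$. The absolute values of its coefficients sum to at most $\|\hat f_0\|_{\ell^1}\le|A|$. Diagonalize it as $\sum_{j\le|A|}\pm z_{e,j}^2$. Each $z_{e,j}$ is a linear combination of those signals with coefficients at most $|A|^{1/2}$. The signals are available from the previous state, so (13) computes $f_0$ with $3\cdot2^K|A|$ further units and no delay.

The graph is acyclic, and the initial state has no influence after $L+1$ steps. The total error is at most $\delta$ times a fixed polynomial in $|A|L$. All weights are polynomially bounded in $|A|$ and $1/\delta$. Choose $\delta$ so that the error is at most $\eta$. ∎
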